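# Two Private Clients Need Nearly $d^{3/2}$ Records for High Accuracy in Interpolation Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolation suggests that privacy noise can be made to vanish together with the training loss. We determine how much data this takes when the server is not trusted. Consider $P$ clients with $n_{\rm loc}$ records each, at most $2^d$ in total, whose entire communication is record-level $(\varepsilon,\delta)$-differentially private with $\varepsilon\le1$. The losses on $\mathbb R^d$ are nonnegative, convex, smooth and Lipschitz, and have a common zero in the unit ball. Utility is the mean loss on the best 90% of the records.

Fix $\theta\in(0,1)$, let $d$ be large, and let $\delta\le(\varepsilon/d)^{202/\theta}$. For every $P\ge2$, we prove that no protocol guarantees utility $d^{-24}$ when $Pn_{\rm loc}^2\varepsilon^2\le d^{3-\theta}$, regardless of rounds and local computation. Conversely, a matrix form of adaptive clipping attains utility $\exp(-\Omega(Pn_{\rm loc}^2\varepsilon^2/(d^3\log(1/\delta))))$, up to a constant factor. Two clients therefore need nearly $d^{3/2}/\varepsilon$ records for an accuracy that a trusted server reaches with $O(d\log d/\varepsilon)$. The lower bound also holds for linear programming with slack.

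## 1 Introduction

In cross-silo federated learning, a few institutions train one model without pooling their data. If they trust neither the server nor each other, everything they send must satisfy Differential Privacy (DP) with respect to each record. For general convex losses, this requirement costs a factor of about $\sqrt P$ relative to a trusted server (Lowy & Razaviyayn, 2023). With two clients, it is essentially free.

Much higher accuracy is conceivable under interpolation, where one model fits every record. The per-sample gradients then shrink during training, so the clipping radius and the noise can shrink too. Fukami, Murata & Niwa (2025) developed this idea without a growth condition. They measure the loss on a large fraction of the records, and obtain a bound of order $(\sqrt d/(n_{\rm loc}\sqrt P\varepsilon))^{10/9}$, up to factors that involve a quantile-mean ratio of the gradient norms. Their main experiments use two clients.

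Their work raises a basic question: when does the feedback between smaller loss and smaller noise sustain itself, so that the loss becomes exponentially small? With a trusted server, about $d/\varepsilon$ records are enough. One might expect the same for two clients, since with $\widetilde O(d/\varepsilon)$ records each of them can privately fit its own data to any polynomial accuracy. We show that this expectation is wrong by a factor of nearly $\sqrt d$.

**Main Contributions**

The table gives the total number $n=Pn_{\rm loc}$ of records for reaching mean loss $d^{-24}$ on 90% of them, in the setting of Section 2.

| Server | Number of records | Statement |
|---|---|---|
| Trusted | $O(d\log d/\varepsilon)$ suffice | Proposition 1 (standard) |
| Untrusted, any $P$ | $O(\sqrt P\,d^{3/2}\sqrt{\log d\,\log(1/\delta)}/\varepsilon)$ suffice | Theorem 1 |
| Untrusted, any $P\ge2$ | $\sqrt P\,d^{(3-\theta)/2}/\varepsilon$ do not suffice | **Theorem 2** |

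The last row is our main result. It holds for fixed $\theta$, large $d$ and $\delta\le(\varepsilon/d)^{202/\theta}$, and it covers all interactive protocols. The hard losses are ordinary regression losses with a small insensitive zone.

The proof has two main ingredients. An entropy inequality shows that a private transcript leaves a suitably blurred Gaussian linear system mostly hidden. A determinant identity shows that two parties cannot solve such a system while it stays hidden.

**Related Works**

Asi et al. (2022) obtained near-exponential private rates under interpolation and quadratic growth. Without growth, our task is a private convex feasibility problem. For linear programs with a trusted curator, Kaplan et al. (2025) and Ene et al. (2025) gave efficient algorithms. Chu & Zhang (2026) and Ene et al. (2026) reduced the number of violated constraints to $\widetilde O(d^{3/2}\sqrt{\log(1/\zeta)}/\varepsilon)$ at slack or margin $\zeta$. Theorem 1 is a federated version of their rate, and we claim no novelty for the rate itself. The lower bounds in this line of work are linear in $d$ up to logarithms, as they must be with a trusted curator. Theorem 2 shows that the exponent $3/2$ becomes optimal once the constraints are split between two parties.

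Separations between two-party and central DP go back to McGregor et al. (2010), who studied inner products. Haghifam et al. (2026) gave a pure-DP separation for testing the best error of a halfspace on combined data. Our separation concerns training a convex model, holds under approximate DP, and has a tight exponent.

Our use of scores follows fingerprinting arguments (Bun et al., 2014; Kamath et al., 2022) and their federated form (Cai et al., 2024). Such arguments give a $d^{3/2}$ bound for releasing a covariance matrix (Narayanan, 2023). They cannot alone prove Theorem 2, because they apply equally to a trusted server.

Quadratic lower bounds for approximate null vectors are known for streaming algorithms (Dagan et al., 2019). Vempala (2026) proved a nearly quadratic bound for partitions into products of convex sets, one per equation, also using determinants. We need a version for two parties with unrestricted interaction and real-valued messages, and we prove it directly.

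## 2 Notation and Problem Settings

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For an orthogonal projection $\Pi$, we write $\Pi^\perp=I-\Pi$. The projection onto the column span of $M$ is $\Pi_M$. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries.

**Objective Function.** Client $p\in[P]$ holds $n_{\rm loc}$ records, and $D$ is the collection of all $n=Pn_{\rm loc}$ records. Throughout, $n\le2^d$. Record $z$ has loss $\ell_z:\mathbb R^d\to\mathbb R$. Like Fukami et al., we evaluate a model on a large subset of the data, through the *trimmed risk*
$$f^{\rm trim}(x):=\min_{D'\subset D,\ |D'|\ge0.9n}\ \frac1{|D'|}\sum_{z\in D'}\ell_z(x).$$

**Differential Privacy Constraint.** A *protocol* is a sequence of messages, of any finite length. Earlier messages determine who speaks next. A client's message is an arbitrary function of its records, its independent private coins and the earlier messages. The *transcript* consists of all messages and the server's coins, and it determines the output model.

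The protocol is $(\varepsilon,\delta)$-DP if, for all datasets $D,D'$ that differ in one record and all events $E$,
$$\mathbb P_D(\text{transcript}\in E)\le e^\varepsilon\,\mathbb P_{D'}(\text{transcript}\in E)+\delta .$$
This is local record-level DP, also called inter-silo record-level DP. It is information-theoretic, and clients have no hidden channel or secure aggregator. We take $0<\varepsilon\le1$ and $0<\delta\le1/e$.

Privacy is required on all datasets. Utility is required only under the following assumptions.

**Assumption 1.** *Each $\ell_z$ is nonnegative, convex, $1$-Lipschitz and $1$-smooth.*

**Assumption 2** (Interpolation). *Some $x_*$ with $\|x_*\|\le1$ has $\ell_z(x_*)=0$ for all $z\in D$.*

**Definition 1** (Insensitive regression loss). *Let $\varphi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. An insensitive regression loss is $x\mapsto\varphi(|\langle z,x\rangle-y|-\gamma)$, where $\|z\|\le1$, $|y|\le1/2$ and $0\le\gamma\le1/2$.*

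These losses satisfy Assumption 1. We call a protocol *accurate* if, on every dataset of such losses satisfying Assumption 2, its output has $f^{\rm trim}\le d^{-24}$ with probability at least $2/3$.

## 3 Approach and Proposed Algorithm

### 3.1 Review of the Trusted-Server Baseline

**Proposition 1.** *Under Assumptions 1 and 2, a trusted server can output an $(\varepsilon,0)$-DP model with $f^{\rm trim}\le9e^{-n\varepsilon/(20d)}$ with probability at least $2/3$.*

*Proof.* Let $\zeta=3e^{-n\varepsilon/(40d)}$. The assumptions give $\ell_z(x)\le\frac12\|x-x_*\|^2$, so $x=0$ works if $\zeta\ge1$. Otherwise take a $\zeta$-net of the unit ball with at most $(3/\zeta)^d$ points, and score $x$ by $|\{z:\ell_z(x)>\zeta^2\}|$. Some net point has score zero. With probability $2/3$, the exponential mechanism (McSherry & Talwar, 2007) returns a point of score at most $(2/\varepsilon)(d\log(3/\zeta)+\log3)\le0.1n$. $\square$

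### 3.2 Our Approach

A natural hard instance gives each of two clients random combinations of half the equations of a linear system. This fails when $n_{\rm loc}\varepsilon\gg d$. The span of a client's records is then insensitive to any one record and can simply be published (Singhal & Steinke, 2021).

We therefore blur the boundary between the halves. Each client sees the other's equations with geometrically decreasing weights, so no large spectral gap separates what it knows from what it does not.

Fix $\theta\in(0,1)$, and let $k_0$ be the absolute constant of Proposition 6 below. Set
$$k=\lceil100/\theta\rceil,\quad K=2k+1,\quad a=\lfloor d/(Kk_0)\rfloor,\quad b=k_0a,\quad m=Kb,$$
$$\gamma=m^{-12},\qquad\Lambda=m^{12/k}.$$
Thus $d-Kk_0<m\le d$. Let $\pi$ be the law of an $(m+1)\times m$ Gaussian matrix $F=(F_1,\dots,F_K)$, where each block has $b$ columns. Define weights
$$\alpha_j=\min\{1,\Lambda^{k+1-j}\}\ \ (j<K),\qquad\alpha_K=0,\qquad\beta_j=\alpha_{K+1-j},$$
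and covariances
$$\Sigma_1=\sum_j\alpha_j^2F_jF_j^\top+\gamma^2mI,\qquad\Sigma_2=\sum_j\beta_j^2F_jF_j^\top+\gamma^2mI.$$
Note that $\Sigma_1$ does not involve $F_K$, that $\Sigma_2$ does not involve $F_1$, and that $\Sigma_1+\Sigma_2\succeq FF^\top$.

The first $\lfloor P/2\rfloor$ clients have type 1 and the others have type 2. Given $F$, clients of type $i$ draw independent records $v\sim\mathcal N(0,\Sigma_i)$. For $x\in\mathbb R^d$, put $\tilde x=(m^5x_1,\dots,m^5x_m,1)$ and
$$\ell_v(x)=\varphi\left(\frac{|\langle v,\tilde x\rangle|}{m^5\max\{10m,\|v\|\}}-\gamma\right).\tag{1}$$
This is an insensitive regression loss. Fitting it amounts to finding an approximate null vector of $F^\top$.

### 3.3 Proposed Algorithm

For the upper bound, we replace the scalar clipping radius by an ellipsoid that is learned during training. The result is a noisy ellipsoid method. Its parameters are
$$\eta=\frac1{1000d},\quad\lambda=\frac{\eta}{100d},\quad\sigma=\frac1{100\sqrt d},\quad R=\left\lfloor\frac{Pn_{\rm loc}^2\varepsilon^2}{10^6d\log(1/\delta)}\right\rfloor,\quad\zeta=9e^{-\lambda R}.$$

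**Algorithm 1** Ellipsoidal adaptive clipping

1. If $\zeta\ge1$, return $0$. Otherwise set $x_0=0$ and $S_0=4I$.
2. For $r=1,\dots,R$:
   - Each client finds its records with $\ell_z(x_{r-1})>\zeta^2$. For these it computes $u_z=-S_{r-1}^\top\nabla\ell_z(x_{r-1})/\|S_{r-1}^\top\nabla\ell_z(x_{r-1})\|$, with $0/0=0$.
   - It sends the sum of the triples $(1,u_z,u_zu_z^\top)$, with independent $\mathcal N(0,Pn_{\rm loc}^2\sigma^2)$ noise on every entry.
   - The server adds the messages and divides by $n$, obtaining $(\hat\phi_r,\hat u_r,\hat U_r)$. If $\hat\phi_r\le0.07$, it returns $x_{r-1}$.
   - Otherwise it sets $M_r=(1-\lambda)I+\eta\hat U_r$, $S_r=S_{r-1}M_r^{-1}$ and $x_r=x_{r-1}+\eta S_r\hat u_r$.
3. Return $x_R$.

## 4 Theoretical Analysis

### 4.1 DP Guarantee and Utility Analysis

**Theorem 1** (Upper bound). *Algorithm 1 is $(\varepsilon,\delta)$-DP. Under Assumptions 1 and 2 and $n\le2^d$, with probability at least $0.99$ its output satisfies*
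$$f^{\rm trim}\le82\exp\left(-\frac{c_0\,Pn_{\rm loc}^2\varepsilon^2}{d^3\log(1/\delta)}\right),$$
*where $c_0>0$ is an absolute constant.*

The proof is in Appendix B.

### 4.2 Lower Bound Analysis

In this subsection and Appendix C, $d$ is sufficiently large in terms of $\theta$, and constants in $O(\cdot)$ depend only on $\theta$. Fix an $(\varepsilon,\delta)$-DP protocol with $\delta\le(\varepsilon/d)^{202/\theta}$.

Draw $F\sim\pi$ once, and run the protocol $T=\lceil4\log_2m\rceil$ times with fresh records and coins. Let $Y$ be the list of transcripts. Let $g_y$ be the density, with respect to $\pi$, of $F$ given $Y=y$. Propositions 2–6 are proved in Appendix C.

**Proposition 2** (Accuracy gives a null vector). *If the protocol is accurate, then with probability $1-O(m^{-4})$ some run outputs $x$ with $\|F^\top\tilde x\|\le100m^{-5}$.*

Privacy controls the derivatives of $g_y$ well only in directions that mix neighboring blocks. Writing $\nabla_j$ for the gradient in $F_j$, define
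$$\Gamma(u)=\sum_{|i-j|\le1}\|F_i^\top\nabla_ju\|_F^2+m^{-24}\|\nabla u\|_F^2.$$
Put $s=1/\log^2m$. Let $\mathcal T$ be the set of matrices $F$ such that:

- $\|F\|\le3\sqrt m$, and $\sigma_{\min}(F_j)\ge\sqrt m/4$ for every $j$;
- every column has squared norm at most $(1+s)(m+1)$;
- at most $\lceil sm\rceil$ of the $m$ singular values are below $s^2\sqrt m$.

**Proposition 3** (Privacy bounds the score). *For almost every $y$, the function $g_y$ is smooth and positive, and it is a function of $\Sigma_1$ times a function of $\Sigma_2$. Moreover,*
$$\big\|\,1_{\mathcal T}(F)\,\Gamma(\log g_Y)(F)\,\big\|_{L^{k/2}}=O(\Lambda^2TPn_{\rm loc}^2\varepsilon^2).$$

The next proposition shows that these directions suffice to control the entropy of the whole matrix.

**Proposition 4** (Entropy inequality). *Let $u$ be Lipschitz and vanish outside $\mathcal T$. If $\int u^2d\pi=1$ and $\int\Gamma(u)\,d\pi\le m^{3-\theta/2}$, then $\int u^2\log u^2\,d\pi=O(m^2/\log m)$.*

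**Proposition 5** (The system stays hidden). *If $Pn_{\rm loc}^2\varepsilon^2\le d^{3-\theta}$, then $\mathbb P(g_Y(F)>e^{a^2/2})\le m^{-4}$.*

A trusted server can solve the system and keep it hidden. The last proposition says that two parties cannot.

**Proposition 6** (Two parties must reveal the system). *There is an absolute integer $k_0\ge1$ such that the following holds for large $a$ and $N=(k_0+1)a$. Let $A$ and $B$ be independent Gaussian matrices of sizes $(N+1)\times a$ and $(N+1)\times(N-a)$. Suppose they are also independent given a random variable $V$, with conditional densities $\rho_1,\rho_2$ relative to their Gaussian laws. Let $\hat x_1,\dots,\hat x_T$ be unit vectors determined by $V$, where $T\le\sqrt a$. Then the event*
$$\rho_1(A),\rho_2(B)\le e^{a^2}\quad\text{and}\quad\exists t:\ \|A^\top\hat x_t\|,\|B^\top\hat x_t\|\le a^{-4}\tag{2}$$
*has probability less than $1-a^{-7/2}$.*

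**Theorem 2** (Main result). *For every $\theta\in(0,1)$ there is $d_0$ with the following property. Suppose that $d\ge d_0$, $P\ge2$, $n\le2^d$, $\varepsilon\le1$, $\delta\le(\varepsilon/d)^{202/\theta}$ and*
$$Pn_{\rm loc}^2\varepsilon^2\le d^{3-\theta}.$$
*Then for every $(\varepsilon,\delta)$-DP protocol there is a dataset of insensitive regression losses, satisfying Assumption 2, on which $f^{\rm trim}>d^{-24}$ with probability greater than $1/3$.*

*Proof.* Suppose the protocol is accurate. Write $F=(\bar A,M,\bar B)$, where $\bar A$ consists of the first $a$ columns and $\bar B=F_K$. Let the columns of $E=E(M)$ be an orthonormal basis of the orthogonal complement of the span of $M$. This complement has dimension $a+b+1=N+1$. Set
$$A=E^\top\bar A,\qquad B=E^\top\bar B,\qquad V_0=(M,\Pi_M\bar A,\Pi_M\bar B),\qquad V=(Y,V_0).$$
Under $\pi$, the variables $A,B,V_0$ are independent, and $A,B$ are Gaussian.

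The matrix $\Sigma_1$ is a function of $(V_0,A)$, and $\Sigma_2$ is a function of $(V_0,B)$. By Proposition 3, $A$ and $B$ are therefore independent given $V$, and
$$g_Y(F)=\rho_0(V_0)\rho_1(A)\rho_2(B),$$
where $\rho_0$ is the density of $V_0$ given $Y$ relative to its prior. A density evaluated at its own sample is below $e^{-a}$ with probability at most $e^{-a}$. Hence Proposition 5 gives $\rho_1(A),\rho_2(B)\le e^{a^2/2+2a}\le e^{a^2}$ with probability $1-O(m^{-4})$.

For the output $x$ of run $t$, let $\hat x_t=E^\top\tilde x/\|E^\top\tilde x\|$, or any unit vector if the denominator vanishes. By (F1) in Appendix A, $\sigma_{\min}(M)\ge1$ and $\|F\|\le3\sqrt m$ except with exponentially small probability. The run supplied by Proposition 2 then has $\|\Pi_M\tilde x\|\le100m^{-5}$. Since $\|\tilde x\|\ge1$, we get $\|E^\top\tilde x\|\ge1/2$ and
$$\|F^\top E\hat x_t\|\le200m^{-5}(1+3\sqrt m)\le a^{-4}.$$
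So (2) holds with probability $1-O(m^{-4})$, contradicting Proposition 6. $\square$

**Corollary 1** (Two clients versus a trusted server). *Let $P=2$, $\varepsilon=1$ and $n_{\rm loc}=\lfloor d^{1.49}\rfloor$, with $d$ large and $\delta\le d^{-C}$ for a large absolute constant $C$. Under Assumptions 1 and 2, a trusted server attains trimmed risk $\exp(-\Omega(d^{0.49}))$ with probability $2/3$. No $(1,\delta)$-DP protocol guarantees $d^{-24}$ with that probability.*

*Proof.* Combine Proposition 1 with Theorem 2 for $\theta=0.01$. $\square$

**Corollary 2** (Linear programming). *Assume the conditions of Theorem 2, with $\varepsilon\le1/2$ and $n_{\rm loc}$ even. Let each record be an inequality $\langle z,x\rangle\le y$ with $\|z\|,|y|\le1$. No $(\varepsilon,\delta)$-DP protocol can, on every system feasible in the unit ball, satisfy 95% of the inequalities up to slack $d^{-12}$ with probability $2/3$.*

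*Proof.* Replace each insensitive regression loss by the two inequalities that define its zero set. Such a protocol would then be accurate on $n_{\rm loc}/2$ losses per client. By group privacy it would be $(2\varepsilon,3\delta)$-DP, and these parameters satisfy the conditions of Theorem 2. $\square$

**Remark 1** (Location of the threshold). *Let $\epsilon_{\rm util}=\sqrt d/(n_{\rm loc}\sqrt P\varepsilon)$ be the usual DP-SGD rate. For sufficiently small inverse-polynomial $\delta$, Theorems 1 and 2 place the start of exponential accuracy at $\epsilon_{\rm util}\approx1/d$, up to an arbitrarily small power of $d$. This holds for every $P\ge2$, and no bound on the quantile-mean ratio is needed.*

**Remark 2** (Scope). *Theorem 2 is asymptotic, and we have not optimized $d_0$ or the constants $24$ and $202$. Its instance uses two different client distributions. We do not claim that the rate of decay in Theorem 1 is optimal beyond the threshold.*

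## 5 Conclusion

For smooth convex interpolating losses and small $\delta$, exponentially small trimmed risk without a trusted server begins at $Pn_{\rm loc}^2\varepsilon^2\approx d^3$. Adaptive clipping with a learned ellipsoid reaches this threshold, and no amount of local training or interaction lowers its exponent. Beyond the familiar factor $\sqrt P$, distrust of the server thus costs a factor of nearly $\sqrt d$, already with two clients.

# A Preliminary

## A.1 Concentration Inequalities

**(F1)** (Davidson & Szarek, 2001.) For an $i\times j$ Gaussian matrix with $i\ge j$, each of the events $\sigma_{\max}>\sqrt i+\sqrt j+t$ and $\sigma_{\min}<\sqrt i-\sqrt j-t$ has probability at most $e^{-t^2/2}$. Deleting $\lceil sj\rceil$ columns and using interlacing gives a further bound. Except with probability $e^{-s^2j/32}$, at most $\lceil sj\rceil$ singular values are below $s\sqrt j/4$.

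**(F2)** (Bakry et al., 2014; Meckes, 2019.) The logarithmic Sobolev inequality $\operatorname{Ent}(u^2)\le C\int\|\nabla u\|^2$ holds with $C=2$ for the standard Gaussian measure. It holds with $C=O(1/j)$ for Haar measure on $SO(j)$ in the Frobenius metric. Consequently, a $1$-Lipschitz function $\psi$ on $SO(j)$ satisfies
$$\|\psi-\mathbb E\psi\|_{L^r}=O(\sqrt{r/j}),\qquad\mathbb E_\nu\psi\le\mathbb E\psi+O\big(\sqrt{\mathrm{KL}(\nu\|\mathrm{Haar})/j}\big).$$
These constants are absolute.

**(F3)** (Burkholder, 1988.) For $k\ge2$ and Hilbert-space martingale differences $\Delta_t$, the $L^k$ norms of $\|\sum_t\Delta_t\|$ and $(\sum_t\|\Delta_t\|^2)^{1/2}$ are within a factor $k-1$ of each other.

**(F4)** A polynomial $p$ of degree $j$ in standard Gaussian variables satisfies $\mathbb E\|\nabla^ip\|_F^2\le j^i\,\mathbb Ep^2$. This follows from its Hermite expansion.

## A.2 Relative Entropy

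Given a law and a reference law, $H(U|V)$ denotes the expected KL divergence between their conditional laws of $U$ given $V$. It is nonnegative and obeys the chain rule. If $U$ is independent of $(V,V')$ under the reference, then $H(U|V)\le H(U|V,V')$. For a product reference, this gives the tensorization inequality $H(U_1,\dots,U_j)\le\sum_iH(U_i|U_{-i})$.

For a standard Gaussian reference, let $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,G$, with $G$ an independent standard Gaussian vector. Let $\rho_t$ be the relative density of $X_t$. For a projection $\Pi$, put $J_\Pi(t)=\mathbb E\|\Pi\nabla\log\rho_t(X_t)\|^2$. De Bruijn's identity states that $H(X_t)=\int_t^\infty J_I$, and $J_I$ is nonincreasing (Bakry et al., 2014).

The next lemma adapts the semigroup proof of the Gaussian Brascamp–Lieb inequality (Carlen & Cordero-Erausquin, 2009) to projections that miss a few directions.

**Lemma 1.** *Let $X\in\mathbb R^j$ have $H(X)<\infty$. Let $\Pi_1,\dots,\Pi_K,Q$ be orthogonal projections with $\sum_l\Pi_l\succeq\lambda Q^\perp$, where $\lambda>0$. For $s\in(0,1)$ and $t\in(0,1/2]$,*
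$$H(X_t)\le\frac2{\lambda s}\sum_lH(\Pi_lX|\Pi_l^\perp X)+\frac{\mathbb E\|X\|^2-(1-s)j}2+\frac{\operatorname{rank}Q}2\log\frac et.$$

*Proof.* The score of a marginal is a conditional expectation of the projected score. Hence $H(\Pi X)\le\int_0^\infty J_\Pi$ for every $\Pi$. Applying this to $\Pi_l^\perp$ and using the chain rule gives $\int_0^\infty J_{\Pi_l}\le H(\Pi_lX|\Pi_l^\perp X)$. Therefore
$$H(Q^\perp X)\le\int_0^\infty J_{Q^\perp}\le\mathcal E:=\lambda^{-1}\sum_lH(\Pi_lX|\Pi_l^\perp X).$$

Let $r=\operatorname{rank}Q$. The score satisfies
$$\nabla\log\rho_t(X_t)=\mathbb E\big[e^{-t}X-e^{-2t}(1-e^{-2t})^{-1/2}G\,\big|\,X_t\big].$$
So $J_Q(t)\le e^{-2t}\,\mathbb E\|QX\|^2+re^{-2t}/(1-e^{-2t})$, and
$$\int_t^\infty J_Q\le\tfrac12\mathbb E\|QX\|^2+\tfrac r2\log(1/t).$$

The variational formula for relative entropy, tested on $-s\|Q^\perp X\|^2$, gives
$$-s\,\mathbb E\|Q^\perp X\|^2\le\mathcal E-\tfrac{j-r}2\log(1+2s)\le\mathcal E-(j-r)s(1-s).$$
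Thus $\mathbb E\|QX\|^2\le\mathbb E\|X\|^2-(1-s)j+r+\mathcal E/s$. Adding the bounds for $J_Q$ and $J_{Q^\perp}$ proves the lemma. $\square$

# B Proof of Theorem 1

**Privacy.** Replacing one record changes a client's sum by at most $2\sqrt3$ in norm. By adaptive composition of Gaussian mechanisms, the transcript is $\rho$-zero-concentrated DP with
$$\rho=\frac{6R}{Pn_{\rm loc}^2\sigma^2}\le\frac{0.06\,\varepsilon^2}{\log(1/\delta)}.$$
This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP (Bun & Steinke, 2016), and hence $(\varepsilon,\delta)$-DP.

**Utility.** It suffices to prove $f^{\rm trim}\le\zeta^2$, and we may assume $\zeta<1$. For the analysis, continue the updates through all $R$ rounds even after the stopping test succeeds.

Fix $x'\in\{x_*,x_*+\zeta e_1,\dots,x_*+\zeta e_d\}$, so that $\ell_z(x')\le\zeta^2/2$ for every record. Let $w_r=S_r^{-1}(x'-x_r)$. Then $\|w_0\|\le1/2$ and $w_r=M_rw_{r-1}-\eta\hat u_r$.

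Suppose that $w=w_{r-1}$ has norm at most $1$. Convexity gives $0\le\langle u_z,w\rangle\le1$ for each record used in round $r$. Given the past, $w_r$ is Gaussian with covariance $\tau^2I$, where $\tau^2\le2\eta^2\sigma^2$, and with mean
$$\bar w=(1-\lambda)w+\frac\eta n\sum_z(\langle u_z,w\rangle-1)u_z.$$
The second term has norm at most $\eta$ and nonpositive inner product with $w$. So $\|\bar w\|^2\le(1-\lambda)^2\|w\|^2+\eta^2$. Since $16d\tau^2\le\eta^2=\lambda/10$,
$$\mathbb E\big[e^{8d\|w_r\|^2}\,\big|\,\text{past}\big]=(1-16d\tau^2)^{-d/2}\exp\frac{8d\|\bar w\|^2}{1-16d\tau^2}\le e^{2d\lambda}\big(e^{8d\|w\|^2}\big)^{1-\lambda}.$$
Jensen's inequality and induction give
$$\mathbb E\big[e^{8d\|w_r\|^2};\ \|w_0\|,\dots,\|w_{r-1}\|\le1\big]\le e^{2d}.$$
Hence $\|w_r\|\le1$ for all $r$ and all $d+1$ choices of $x'$, except with probability $R(d+1)e^{-6d}$. On this event $\|S_R^{-1}e_i\|\le2/\zeta$, and Hadamard's inequality gives
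$$|\det S_R^{-1}|\le(2/\zeta)^d.\tag{3}$$

Let $\phi_r$ be the fraction of records used in round $r$, and let $\sigma\Xi_r$ be the noise in $\hat U_r$. Except with probability $3Re^{-4.5d}+e^{-R/2}$,
$$|\hat\phi_r-\phi_r|\le0.03\ \text{ and }\ \|\Xi_r\|_F\le4d\ \text{ for all }r,\qquad\sigma\sum_r\operatorname{tr}\Xi_r\ge-0.01R.$$
Since $10^5d^2\le R\le10^{-6}4^d$, the failure probabilities sum to less than $0.01$.

If the test never succeeds, then every $\phi_r\ge0.04$. The matrices $\Delta_r=M_r-I$ satisfy $\|\Delta_r\|_F\le2\eta\sqrt d\le1/2$. Therefore
$$\sum_r\log\det M_r\ge\sum_r\big(\operatorname{tr}\Delta_r-\|\Delta_r\|_F^2\big)\ge\eta R\,(0.04-0.01-0.01-0.004)\ge d\lambda R.$$
This gives $\det S_R^{-1}\ge(9/(4\zeta))^d$, contradicting (3). So the test succeeds in some round, and in that round $\phi_r\le0.1$. $\square$

# C Lower Bound Analysis

We use one consequence of DP twice. Fix $F$ and one record $v$. Let $\mathbb J$ be the joint law of $(v,Y)$, and let $\mathbb J_0$ be the product of its marginals. Replacing $v$ by an independent copy shows that, for all events $E$,
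$$\mathbb J(E)\le e^\varepsilon\mathbb J_0(E)+\delta,\qquad\mathbb J_0(E)\le e^\varepsilon\mathbb J(E)+\delta.\tag{4}$$

## C.1 Proof of Proposition 2

The null space of $F^\top$ is a uniformly random line. With probability $1-O(m^{-9/2})$, we have $\|F\|\le3\sqrt m$, and the last coordinate of a unit null vector is at least $m^{-5}$ in absolute value. Fix such an $F$. Then some $x_*$ in the unit ball has $F^\top\tilde x_*=0$ and $\|\tilde x_*\|\le m^5$.

Consider one run. Each record has the form $v=F\mathsf D\xi+\gamma\sqrt m\,\xi'$, where $\mathsf D$ is diagonal with entries in $[0,1]$ and $\xi,\xi'$ are standard Gaussian. Since $n\le2^d$, with probability $1-o(1)$ all these Gaussian vectors have norm at most $3\sqrt m$. Then every record has $\|v\|\le10m$ and $|\langle v,\tilde x_*\rangle|\le3\gamma m^6$, so Assumption 2 holds for (1).

With probability at least $2/3-o(1)$, this event holds and the output $x$ has $f^{\rm trim}(x)\le d^{-24}\le\gamma^2$. By Markov's inequality, at least $0.85n$ records then have loss at most $18\gamma^2$, and hence satisfy
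$$|\langle v,\tilde x\rangle|\le70\gamma m^6.\tag{5}$$
Each type has at least $n/3$ records. So at least half the records of each type satisfy (5).

Call $x$ *bad for type $i$* if $(\tilde x^\top\Sigma_i\tilde x)^{1/2}>70\gamma m^7$. For such an $x$, an independent record of type $i$ satisfies (5) with probability at most $1/m$. By (4), the probability that $x$ is bad and a given input record of type $i$ satisfies (5) is at most $e/m+\delta\le4/m$. The probability that $x$ is bad and half of these records satisfy (5) is thus at most $8/m$.

So with probability at least $1/2$, the output is bad for neither type. In that case $\Sigma_1+\Sigma_2\succeq FF^\top$ gives $\|F^\top\tilde x\|\le100m^{-5}$. All $T$ runs fail with probability at most $2^{-T}\le m^{-4}$. $\square$

## C.2 Proof of Proposition 3

**Factorization.** Treat the $TP$ local datasets as belonging to different parties. Conditioning on a message reweights only the data and coins of its sender. Thus independent datasets remain independent given any prefix of the transcript, and a message changes only its sender's conditional law.

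Take as reference the experiment in which all records are $\mathcal N(0,I)$. The likelihood of $y$ given $F$ is the reference conditional expectation, given $y$, of the likelihood ratio of the data. By conditional independence, it is a function of $\Sigma_1$ times a function of $\Sigma_2$.

Up to a power of $\det\Sigma_i$, the $i$th factor is a Laplace transform in $\Sigma_i^{-1}$. For almost every $y$, it is finite on a countable dense set of positive definite matrices, and hence on all of them by convexity. So it is positive and smooth, and we may differentiate under the expectation. This gives
$$\nabla_j\log g_Y=\alpha_j^2\,\Sigma_1^{-1/2}\mathcal S_1\Sigma_1^{-1/2}F_j+\beta_j^2\,\Sigma_2^{-1/2}\mathcal S_2\Sigma_2^{-1/2}F_j.$$
Here $\mathcal S_i$ is the sum, over all records $v$ of type $i$, of
$$s_v=\mathbb E[\bar v\bar v^\top-I\mid Y,F],\qquad\bar v=\Sigma_i^{-1/2}v.$$

On $\mathcal T$ we have $\|\Sigma_1^{-1/2}F_j\|\le3/\max\{\alpha_j,\gamma\}$, and consecutive values of $\max\{\alpha_j,\gamma\}$ differ by a factor of at most $\Lambda$. Also $\|\Sigma_1^{-1/2}\|\le m^{12}$. The same holds for type 2. Therefore, on $\mathcal T$,
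$$\Gamma(\log g_Y)=O\big(\Lambda^2(\|\mathcal S_1\|_F^2+\|\mathcal S_2\|_F^2)\big).\tag{6}$$

**One record.** Fix $F$, and let $\varsigma$ be the $L^k$ norm of $\|s_v\|_F$. Put $\Psi=\|s_v\|_F^{k-2}\langle s_v,\bar v\bar v^\top-I\rangle$. Then
$$\int\Psi\,d\mathbb J=\varsigma^k,\qquad\int\Psi\,d\mathbb J_0=0,\qquad\int|\Psi|\,d\mathbb J_0\le\sqrt2\,\varsigma^{k-1}.$$
The last bound uses $\operatorname{Var}(\bar v^\top\Theta\bar v)\le2\|\Theta\|_F^2$ for fixed $\Theta$.

Let $\varrho=(\mathbb J-e^\varepsilon\mathbb J_0)_++(e^{-\varepsilon}\mathbb J_0-\mathbb J)_+$. By (4), this measure has mass at most $2\delta$. Moreover $\varrho\le\mathbb J+\mathbb J_0$ and $|\mathbb J-\mathbb J_0|\le2\varepsilon\mathbb J_0+\varrho$. Hölder's inequality with exponents $k/(k-1)$, $2k$, $2k$ gives
$$\int|\Psi|\,d\varrho=O(\varsigma^{k-1}m\,\delta^{1/(2k)}).$$
Since $2k\le202/\theta$, we have $m\delta^{1/(2k)}\le\varepsilon$. It follows that $\varsigma=O(\varepsilon)$.

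**Summing over records.** By the triangle inequality, the sum of $s_v$ over one party has $L^k$ norm $O(n_{\rm loc}\varepsilon)$. This sum is the final value of a martingale along the transcript, which starts at zero and moves only when that party speaks. The squared square functions of different parties therefore add. Applying (F3) in both directions, with Minkowski's inequality in $L^{k/2}$, shows that $\|\mathcal S_i\|_F$ has $L^k$ norm $O(\sqrt{TP}\,n_{\rm loc}\varepsilon)$. This is uniform in $F$, so (6) finishes the proof. $\square$

## C.3 Proof of Proposition 4

The idea is to bring distant blocks next to a given group of columns by random rotations that preserve the measure $u^2\pi$.

Let $g=u^2$, $\mu=g\pi$, $\kappa=m^{2-\theta/2}$ and $c=\lceil sm\rceil$. In this proof $F\sim\mu$ and the reference law is $\pi$, so we must bound $H(F)$. It is finite because $g$ is bounded.

Partition the columns into $O(1/s)$ groups, each lying in one block and having at most $c$ columns. Fix a group $X$ in block $j$, and let $W$ denote all other columns. By tensorization, it suffices to prove
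$$H(X|W)=O(s^2m^2\log m).\tag{7}$$
In every block $l$, select $b'=b-c$ columns $W_l$ that avoid $X$.

**Step 1: rotations that preserve $\mu$.** For two neighboring blocks, let $SO(2b')$ act by right multiplication on their selected columns. A *move* draws $h$ with Haar density $g(Fh)/\int g(Fh')\,dh'$ and replaces $F$ by $Fh$.

Since $\pi$ is invariant under this action, a move preserves $\mu$. It also leaves $X$ fixed. The expected KL divergence from Haar measure of the conditional law of $h$ is
$$\int\operatorname{Ent}_h\big(g(Fh)\big)\,d\pi\le O(1/m)\int\Gamma(u)\,d\pi=O(\kappa).\tag{8}$$
Here we used (F2). The gradient along the group is the skew part of a submatrix of $F^\top\nabla u$ that involves only these two blocks.

For each $l\in[K]$, start from $F$ and perform the moves along the path of blocks from $l$ to $j$, in that order. Run these $K$ chains independently given $F$. Let $F^{(l)}\sim\mu$ be the endpoint of chain $l$, with $F^{(j)}=F$. Let $\mathbf h$ list all the rotations used; there are at most $K^2$. Under the reference law they are Haar distributed and independent of each other and of $F$. By (8) and the chain rule,
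$$H(\mathbf h|F)=O(\kappa).\tag{9}$$

Let $Z_l$ be the selected columns of block $j$ in $F^{(l)}$, and put $\Pi_l=\Pi_{Z_l}$. These are functions of $(W,\mathbf h)$.

**Step 2: $X$ has little entropy along each $\Pi_l$.** Write $F^{(l)}=(X,W')$. The bijection $(F,\mathbf h)\mapsto(F^{(l)},\mathbf h)$ preserves the reference law, and $H(F^{(l)})=H(F)$. Hence $H(\mathbf h|F^{(l)})=H(\mathbf h|F)$. The pairs $(W,\mathbf h)$ and $(W',\mathbf h)$ determine each other, so
$$H(\Pi_lX|\Pi_l^\perp X,W,\mathbf h)\le H(\Pi_lX,\mathbf h|\Pi_l^\perp X,W')=H(\Pi_lX|\Pi_l^\perp X,W')+H(\mathbf h|F).$$
Since $F^{(l)}\sim\mu$, the Gaussian inequality in (F2) bounds the first term on the right by
$$2\int\|\Pi_{W_j}\nabla_Xu\|_F^2\,d\pi\le\frac{32}m\int\|F_j^\top\nabla_Xu\|_F^2\,d\pi=O(\kappa).$$
This uses $\sigma_{\min}(F_j)\ge\sqrt m/4$ on $\mathcal T$. With (9), we obtain
$$H(\Pi_lX|\Pi_l^\perp X,W,\mathbf h)=O(\kappa).\tag{10}$$

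**Step 3: the projections cover almost all directions.** We have $Z:=(Z_1,\dots,Z_K)=(W_1,\dots,W_K)\,\Theta$, where $\Theta$ depends only on $\mathbf h$. Every block of $\Theta$ has norm at most $1$. Its block $(l',l)$ vanishes unless $l'$ lies on the path from $l$ to $j$. Ordering the blocks by distance from $j$ thus makes $\Theta$ block triangular. Its diagonal block $(l,l)$ is a product of *corners*, namely one off-diagonal $b'\times b'$ block from each rotation in chain $l$.

Let $r$ be the total number of singular values below $s^2$ among all these corners. We claim that $\mathbb Er=O(sm)$.

A Haar corner is distributed as $G_1(G^\top G)^{-1/2}$, where $G$ is a $2b'\times b'$ Gaussian matrix and $G_1$ is its upper half. By (F1), it has at most $\lceil sb'\rceil$ singular values below $s/12$, except with probability $O(1/m)$. Consider the function
$$\psi(h)=\sum_i\min\{1,(2-\sigma_i/s^2)_+\}$$
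of the singular values $\sigma_i$ of the corner. It bounds the number below $s^2$, it is $(\sqrt{b'}/s^2)$-Lipschitz, and its Haar mean is $O(sm)$. By (9), each rotation has marginal relative entropy $O(\kappa)$. So (F2) gives $\mathbb E\psi=O(sm+\sqrt\kappa/s^2)=O(sm)$, which proves the claim.

In every corner, raise the singular values below $s^2$ to $s^2$. This changes $\Theta$ by a matrix of rank at most $r$, keeping the off-diagonal blocks fixed. The resulting triangular matrix has an inverse of norm $O(s^{-2K^2})$.

By interlacing and $F\in\mathcal T$, at most $c$ singular values of $(W_1,\dots,W_K)$ are below $s^2\sqrt m$. Hence $Z$ has at least $Kb'-c-r$ singular values of size $\Omega(s^{2K^2+2}\sqrt m)$. Since $F^{(l)}\in\mathcal T$, we have $\Pi_l\succeq Z_lZ_l^\top/(9m)$. So there is a spectral projection $Q=Q(W,\mathbf h)$ of $\sum_l\Pi_l$ with
$$\sum_l\Pi_l\succeq\lambda Q^\perp,\qquad\lambda=\Omega(s^{4K^2+4}),\qquad\mathbb E\operatorname{rank}Q\le(K+1)c+1+\mathbb Er=O(sm).\tag{11}$$

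**Step 4: conclusion.** Take $t=m^{-27}$. The last term of $\Gamma$ gives $\int\|\nabla u\|_F^2\,d\pi\le m^{27}$. By de Bruijn's identity,
$$H(X|W)\le4+H(X_t|W)\le4+H(X_t|W,\mathbf h).$$
Apply Lemma 1 conditionally on $(W,\mathbf h)$, with the projections acting on each column of $X$. On $\mathcal T$, each column has squared norm at most $(1+s)(m+1)$. Using (10) and (11),
$$H(X_t|W,\mathbf h)=O\Big(\frac\kappa{\lambda s}+s\,mc+c\cdot sm\log m\Big).$$
The first term is $m^{2-\theta/2}$ times a fixed power of $\log m$. This proves (7). $\square$

## C.4 Proof of Proposition 5

Let $\tau(L)=\mathbb P(g_Y(F)>L)$, and suppose that $\tau(e^{a^2/2})>m^{-4}$. Starting from $e^{a^2/2}$, repeatedly divide the level by $4$. The value of $\tau$ cannot double more than $4\log_2m$ times in a row. So some $L\ge e^{a^2/3}$ satisfies
$$\tau(L)\ge m^{-4},\qquad\tau(4L)\ge\tau(L)/2.$$

Let $\mathcal T_0$ be the set of matrices whose Frobenius unit ball lies in $\mathcal T$. Singular values and column norms are $1$-Lipschitz, so (F1) gives $\pi(\mathcal T_0^c)\le e^{-\sqrt m}$. Define
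$$u_y(F)=\big(1-\operatorname{dist}(F,\mathcal T_0)\big)_+\,\big(\sqrt{g_y(F)}-\sqrt L\big)_+.$$
This function is Lipschitz and vanishes outside $\mathcal T$. On $\mathcal T_0\cap\{g_y>4L\}$ we have $u_y^2\ge g_y/4$. Therefore
$$\mathbb E_Y\int u_Y^2\,d\pi\ge\tfrac14\big(\tau(4L)-e^{-\sqrt m}\big)\ge\tau(L)/9.$$

By the product rule, Hölder's inequality and Proposition 3,
$$\begin{aligned}\mathbb E_Y\int\Gamma(u_Y)\,d\pi&\le\mathbb E\big[1_{\mathcal T}\,\Gamma(\log g_Y)\,1_{g_Y>L}\big]+O(me^{-\sqrt m})\\&=O\big(m^{24/k}\,T\,m^{3-\theta}\,\tau(L)^{1-2/k}\big)\\&=O\big(m^{3-\theta+32/k}\log m\big)\,\tau(L).\end{aligned}$$
Since $32/k<\theta/2$, some $y$ has $u_y\ne0$ and $\int\Gamma(u_y)\,d\pi\le m^{3-\theta/2}\int u_y^2\,d\pi$.

Normalize this $u_y$ in $L^2(\pi)$. It vanishes outside $\{g_y>L\}$, which has $\pi$-measure at most $1/L$. Jensen's inequality then gives $\int u_y^2\log u_y^2\,d\pi\ge\log L\ge a^2/3$. As $a=m/(Kk_0)$, this contradicts Proposition 4. $\square$

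## C.5 Proof of Proposition 6

We construct a statistic of $(A,B)$ with mean $a!$. We then show that product sets on which (2) holds contribute almost nothing to this mean.

For a $j\times j$ matrix $X$ and a Gaussian matrix $Z$ of the same size, define
$$W(X)=\mathbb E_Z\big[\det(X+Z)\det(X-Z)\big].$$
Distinct minors of $Z$ are orthogonal, and an $i\times i$ minor has second moment $i!$. Expanding in minors and using Cauchy–Binet gives
$$W(X)=w_j(X^\top X),\qquad w_j(S):=\sum_{i=0}^j(-1)^{j-i}(j-i)!\,e_i(S),\tag{12}$$
where $e_i(S)$ is the sum of the principal $i\times i$ minors of $S$.

**Lemma 2.** *For an $(a+1)\times a$ Gaussian matrix $G$, the polynomial $p(G)=w_a(G^\top G)$ satisfies $\mathbb Ep=a!$ and $\mathbb Ep^2\le(a+1)^3a!^2$.*

*Proof.* We first show that
$$p(G)=\sum_{j=0}^a(a-j)!\sum_{|I|=|J|=j}W(G_{IJ}),\tag{13}$$
where $W$ of the empty matrix is $1$. Substitute (12) and count the submatrices that contain a given $i\times i$ minor. With $l=a-i$, the coefficient of $e_i(G^\top G)$ on the right is
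$$\sum_{t=0}^l(-1)^t\,t!\,(l-t)!\binom lt\binom{l+1}t=l!\sum_{t=0}^l(-1)^t\binom{l+1}t=(-1)^l\,l!.$$
This proves (13).

The polynomial $W(X)$ arises from $\det(X)^2$ by replacing each squared entry $x^2$ with $x^2-1$. So $W(G_{IJ})$ is a combination of Hermite monomials of degree exactly two in each row of $I$ and each column of $J$. The terms of (13) are therefore orthogonal, and only the term $j=0$ has nonzero mean.

Hermite monomials have the same Gram matrix as ordinary monomials in standard complex Gaussians. For a $j\times j$ complex Gaussian matrix $X_{\mathbb C}$, the variable $|\det X_{\mathbb C}|^2$ is a product of independent Gamma variables of shapes $1,\dots,j$. Hence $\mathbb EW(G_{IJ})^2=\mathbb E|\det X_{\mathbb C}|^4=j!\,(j+1)!$, and
$$\mathbb Ep^2=\sum_{j=0}^a(a-j)!^2\binom{a+1}j\binom aj\,j!\,(j+1)!=a!\,(a+1)!\sum_{j=0}^a\frac{j+1}{a+1-j}\le(a+1)^3a!^2.\qquad\square$$

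**Lemma 3.** *Let $k_0$ be a sufficiently large absolute constant. Let $\mu_1,\mu_2$ be measures of mass at most $1$ whose densities, relative to the laws of $A$ and $B$, are at most $e^{a^2}$. Let $U(B)$ be any measurable choice of $a$ orthonormal columns orthogonal to those of $B$. Then*
$$\Big|\iint W\big(U(B)^\top A\big)\,d\mu_1\,d\mu_2\Big|\le e^{-a}a!.$$

*Proof.* For an $(N+1)\times a$ matrix $X$, let $\wedge X$ be its vector of maximal minors. Put $\omega=\wedge U(B)$ and
$$\Phi(A)=\mathbb E_Z\big[\wedge(A+Z)\,(\wedge(A-Z))^\top\big],$$
with $Z$ a Gaussian matrix of the size of $A$. By Cauchy–Binet, $W(U^\top A)=\langle\Phi(A),\omega\omega^\top\rangle$. The absolute value of the integral is thus at most
$$\Big\|\int\Phi\,d\mu_1\Big\|_F\ \Big\|\int\omega\omega^\top d\mu_2\Big\|_F.$$

*The first factor.* We claim that, for a real Gaussian matrix $X$ and a unit vector $v$,
$$\|\langle v,\wedge X\rangle\|_{L^{2a}}\le(4a)^{a/2}.\tag{14}$$
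We use the standard argument for integer moments of coherent states (Sugita, 2002). For a complex Gaussian $X_{\mathbb C}$, the second-moment operator of $(\wedge X_{\mathbb C})^{\otimes a}$ commutes with the unitary group of $\mathbb C^{N+1}$. It is supported on the irreducible representation generated by the highest weight vector $(e_1\wedge\dots\wedge e_a)^{\otimes a}$. By Schur's lemma, it is a multiple of the projection onto this representation. Thus $\mathbb E|\langle v,\wedge X_{\mathbb C}\rangle|^{2a}$ is largest at $v=e_1\wedge\dots\wedge e_a$, where it equals
$$\prod_{j=1}^aj(j+1)\cdots(j+a-1)\le(2a)^{a^2}.$$
Minors are linear in each column, so $\wedge X=\mathbb E[\wedge(X+\mathrm iX')\mid X]$ for an independent copy $X'$. Since $X+\mathrm iX'$ is distributed as $\sqrt2X_{\mathbb C}$, Jensen's inequality gives (14).

Now let $\|\Theta\|_F=1$. The matrices $(A\pm Z)/\sqrt2$ are independent and Gaussian. Using Jensen's inequality, and then (14) twice with Minkowski's inequality,
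$$\|\langle\Theta,\Phi(A)\rangle\|_{L^{2a}}\le2^a\big\|(\wedge X)^\top\Theta\,(\wedge X')\big\|_{L^{2a}}\le(8a)^a.$$
Hölder's inequality and the density bound give $\|\int\Phi\,d\mu_1\|_F\le e^{a/2}(8a)^a$.

*The second factor.* For two matrices $B,B'$, let $\xi=\|\Pi_B^\perp\Pi_{B'}^\perp\|_F$. By Cauchy–Binet and the arithmetic–geometric mean inequality,
$$\Big\|\int\omega\omega^\top d\mu_2\Big\|_F^2=\iint\det\big(U(B)^\top U(B')\big)^2d\mu_2\,d\mu_2\le a^{-a}\iint\xi^{2a}\,d\mu_2\,d\mu_2.$$
For independent Gaussian $B,B'$, the variable $\xi$ is a $1$-Lipschitz function of a Haar rotation, and $\mathbb E\xi^2=(a+1)^2/(N+1)$. So (F2) gives $\|\xi\|_{L^{2a^2}}\le Ca/\sqrt N$ for an absolute constant $C$. By Hölder's inequality, the last display is at most
$$a^{-a}\big(e^{2a^2}\,\mathbb E\xi^{2a^2}\big)^{1/a}\le(e^2C^2a/N)^a.$$

The product of the two factors is at most $(8e^{3/2}Ca/\sqrt{k_0})^a$. For large $k_0$, this is at most $(a/e^2)^a\le e^{-a}a!$. $\square$

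*Proof of Proposition 6.* Suppose that (2) has probability at least $1-a^{-7/2}$. Let $\mathcal G$ be the event that (2) holds, $\|A\|\le3\sqrt N$ and $\sigma_{\min}(B)\ge1$. By (F1), $\mathbb P(\mathcal G^c)\le2a^{-7/2}$.

Let $U_0(B)$ be an orthonormal basis of the range of $\Pi_B^\perp$. Then $G=U_0^\top A$ is an $(a+1)\times a$ Gaussian matrix. Lemma 2 and Cauchy–Schwarz give
$$\mathbb E[p(G)1_{\mathcal G}]\ge\big(1-O(a^{-1/4})\big)\,a!.$$

On $\mathcal G$, let $\hat x=\hat x_t$ for the least $t$ that works in (2). Let $U$ be an orthonormal basis of the orthogonal complement of $\hat x$ and the columns of $B$. We have $\|\Pi_B\hat x\|\le a^{-4}$. So the unit vector $x'$ in the direction of $\Pi_B^\perp\hat x$ satisfies
$$\|A^\top x'\|\le2(1+3\sqrt N)\,a^{-4}\le a^{-3}.$$
Put $G'=U_0^\top(I-x'x'^\top)A$. Then $\|G'-G\|_F\le a^{-3}$. Also $G'^\top G'=A^\top UU^\top A$, so $p(G')=W(U^\top A)$ by (12).

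Taylor expansion at $G$, (F4) and Lemma 2 give
$$\mathbb E\big[|p(G')-p(G)|\,1_{\mathcal G}\big]\le\sum_{i\ge1}\frac{(a^{-3}\sqrt{2a})^i}{i!}\,(a+1)^{3/2}a!=O(a!/a).$$
Therefore, for large $a$,
$$\mathbb E\big[W(U^\top A)\,1_{\mathcal G}\big]\ge a!/2.\tag{15}$$

Now condition on $V$. Partition $\mathcal G$ according to the two sets $\{t:\|A^\top\hat x_t\|\le a^{-4}\}$ and $\{t:\|B^\top\hat x_t\|\le a^{-4}\}$. There are at most $4^T$ parts, and each is the product of a condition on $A$ and a condition on $B$. On each part, $\hat x$ is fixed, $U$ depends only on $B$, and both conditional densities are at most $e^{a^2}$. Lemma 3 applies to every part and yields
$$\mathbb E\big[W(U^\top A)\,1_{\mathcal G}\big]\le4^{\sqrt a}e^{-a}a!.$$
This contradicts (15) for large $a$. $\square$
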